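# RESTORATION OF BINARY IMAGES FROM A LIMITED NUMBER OF AVERAGES

Claude

*Autonomous unpublished manuscript*

**Abstract.** A binary image with $N\times N$ pixels, $N=2^l$, and with bounded isoperimetric ratio or bounded Besov semi-norm is corrupted by i.i.d. Bernoulli noise of known level. We ask how well it can be restored from $T$ averages of the noisy image over arbitrary, adaptively chosen windows. For $T$ of order $N^{2\varkappa}$, $0<\varkappa<1$, we find the minimax risk up to constant factors, except at one critical value of $\varkappa$, where a logarithmic gap remains. Above this value the exponent of the risk is the one which Götze and Zalesky obtained for hierarchical threshold estimators. Furthermore, the number of averages needed to reach the rate of wavelet thresholding has exact order $N^2\log\log N/(\log N)^3$. The lower bounds rest on a sharp information inequality for adaptive linear measurements of independent bits.

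## 1. Introduction.

Many methods of image restoration use the data only through averages over windows. Moving averages and Haar wavelet thresholding compute about one average per pixel. The hierarchical threshold estimators of Götze and Zalesky (1996) are more economical. They start from a coarse grid of $N^{2\varkappa}$ dyadic squares and refine a square only if it does not look uniformly black or white.

For binary images in the Besov space $B_{\alpha,\tau,\tau}$, $\tau=2/(\alpha+1)$, the risk bounds of Götze and Zalesky (Theorems 4.4 and 4.6, where $\alpha\le1/2$ and $\varkappa\approx\tau/2$) contain the term

$$N^{-\alpha\tau(1+\varkappa)/2}(\log N)^{\alpha\tau/4}. \tag{1.1}$$

It exceeds their bound $N^{-\alpha\tau}(\log N)^{\alpha\tau/2}$ for wavelet thresholding by a power of $N$. Their Corollary 4.7 says that their two estimators do lose this power. One may ask whether better windows or better tests would avoid the loss.

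In Section 2 we state that they would not. No procedure which uses $O(N^{2\varkappa})$ averages improves the power of $N$ in (1.1), even if its windows are arbitrary sets of pixels chosen in the light of earlier averages. The logarithm in (1.1) can be removed when the noise level is known. See Theorem 2.2, which also covers images with bounded isoperimetric ratio. Theorem 2.4 gives the number of averages at which the loss disappears.

In Section 3 we describe the tool behind the lower bounds. For Gaussian noise, lower bounds for adaptive linear measurements of sparse vectors are due to Arias-Castro, Candès and Davenport (2013) and Price and Woodruff (2013). They suggest the right exponent, but they do not carry over to Bernoulli noise, where a single linear form with weights $2^j$ reveals all the data. Gribelyuk *et al.* (2025) transfer Gaussian bounds to integer measurements, provided these are non-adaptive and the noise is discrete Gaussian with large variance.

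The closest result for our setting is the distributed data processing inequality of Braverman *et al.* (2016). It implies that $T$ averages can notice a change in only $O(aT\log N)$ of a family of disjoint sets of $a$ pixels. Theorem 3.2 improves this by the factor $\log a$, which is best possible. Without this gain the lower bounds of Section 2 would not match the upper bounds. The logarithm arises as a sum of contributions from many scales. This idea was used for streaming algorithms with few passes by Braverman, Garg and Woodruff (2020) and Braverman *et al.* (2024).

In Section 4 we give the matching estimators. The main one is the hierarchical threshold estimator with new cutoff values. All proofs are collected in Section 5.

## 2. Averaging procedures for images with regular boundaries

Let $N=2^l$. Divide $Q=[0,1)^2$ into $N^2$ equal square pixels and denote the set of pixels by $\mathbf Q$. A binary image $f$ is the indicator function of a set $A\subset\mathbf Q$ of black pixels. Sides of squares are measured in pixels, and $|B|$ is the number of pixels in $B$. The noisy image is

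$$Y_z=f_z+(1-2f_z)\,\xi_z,\qquad z\in\mathbf Q,$$

where the $\xi_z$ are independent and $\mathbf P\{\xi_z=1\}=p=1-\mathbf P\{\xi_z=0\}$. The number $0<p<1/2$ is fixed and known. The risk of a real-valued estimator is $R(f,\widehat f)=\mathbf E\,\|f-\widehat f\|_2^2$. For binary $\widehat f$ this is the expected proportion of wrong pixels.

For $0<\alpha\le1$ write

$$\tau=\frac2{\alpha+1},\qquad \beta=\alpha\tau=2-\tau,\qquad \varkappa_0=\frac1{2\alpha+1}.$$

If $\alpha<1$ and $\mu>0$, let $\mathcal F_{\alpha,\mu}$ consist of the binary images whose Besov semi-norm satisfies

$$|f|_{\alpha,\tau}^\tau=\int_0^1\frac{\omega(t)}{t^{1+\beta}}\,dt\le\mu,\qquad 
\omega(t)=\sup_{|h|\le t}\int_Q|f(x+h)-f(x)|\,\mathbf I\{x+h\in Q\}\,dx .$$

If $\alpha=1$ we assume $\mu>8$, and $\mathcal F_{1,\mu}$ consists of the non-empty images with isoperimetric ratio $I(A)=|\eth A|/\sqrt{|A|}<\mu$. Here $\eth A$ is the set of sites of the infinite pixel lattice whose $3\times3$ neighborhood meets both $A$ and its complement.

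**Definition 2.1.** An *averaging procedure* successively chooses non-empty windows $B\subset\mathbf Q$ and observes $Y_B=|B|^{-1}\sum_{z\in B}Y_z$. The windows, the decision to stop and the final estimate may depend on the averages already observed and on an independent randomization. The *cost* of the procedure is the maximum over $f\in\mathcal F_{\alpha,\mu}$ of the expected number of windows. We put

$$R_T=\inf\ \max_{f\in\mathcal F_{\alpha,\mu}}R(f,\widehat f),$$

where the infimum is taken over all averaging procedures of cost at most $T$.

All averages are taken from the same noisy image, so repeating a window gives nothing new. Below $c,C,c_0,c_1,\dots$ are positive constants which may depend on $\alpha,\mu,p$. The relation $x\asymp y$ means $cy\le x\le Cy$. Under an assumption $T\asymp N^{2\varkappa}$, constants may also depend on $\varkappa$ and on the constants in that assumption.

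**Theorem 2.2.** *Let $0<\varkappa<1$ and $T\asymp N^{2\varkappa}$. For all sufficiently large $N$,*

$$R_T\asymp\begin{cases}N^{-2\alpha\varkappa}, & \text{if }\ \varkappa<\varkappa_0,\\[2pt] N^{-\alpha\tau(1+\varkappa)/2}, & \text{if }\ \varkappa>\varkappa_0.\end{cases}$$

*For $\varkappa=\varkappa_0$ the two exponents coincide, and $cN^{-2\alpha\varkappa}\le R_T\le CN^{-2\alpha\varkappa}(\log N)^\alpha$.*

The value $\varkappa=\tau/2$ of Götze and Zalesky is larger than $\varkappa_0$. For $\alpha=1$ we obtain the following.

**Corollary 2.3.** *Consider images with $I(A)<\mu$, where $\mu>8$, and let $T\asymp N^{2\varkappa}$. For large $N$ we have $R_T\asymp T^{-1}$ if $0<\varkappa<1/3$, and $R_T\asymp N^{-1/2}T^{-1/4}$ if $1/3<\varkappa<1$.*

Next we consider the rate of wavelet thresholding. Write

$$\rho_N=N^{-\alpha\tau}(\log N)^{\alpha\tau/2},\qquad T_N=\frac{N^2\log\log N}{(\log N)^3}.$$

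**Theorem 2.4.** *There is a constant $C$ such that $R_{CT_N}\le C\rho_N$ for large $N$. If $T=o(T_N)$, then $R_T/\rho_N\to\infty$.*

**Remark 2.5.** (i) The lower bounds remain valid, with the same proofs, if averages are replaced by linear forms in $Y$ whose weights are integers bounded by a fixed power of $N$. This includes Haar coefficients, up to normalization.

(ii) We do not know the exact order of $R_T$ for $\varkappa=\varkappa_0$.

## 3. Additive statistics and Hellinger distances

The sum of $Y$ over $a^2$ pixels fluctuates by about $a$. It can therefore just notice a black spot of $a$ pixels, and about $N^2/a^2$ such sums cover the image. We have to show that overlapping and adaptive windows do not search much faster. We use only the following property of them. Let $V$ be a finite set.

**Definition 3.1.** A function $\Pi$ on $\{0,1\}^V$ is an *additive statistic* if each of its level sets is the intersection of $\{0,1\}^V$ with a coset of a subgroup of $\mathbb Z^V$. The subgroup may depend on the level set.

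The list of averages seen by a non-randomized averaging procedure is an additive statistic. Indeed, the list determines the windows, and its level set is obtained by prescribing the sum over each of them.

For a measure $P$ on $\{0,1\}^V$ let $P^\Pi$ be the distribution of $\Pi$. For discrete distributions put $h^2(\pi,\pi')=\sum_x\bigl(\sqrt{\pi(x)}-\sqrt{\pi'(x)}\bigr)^2$.

**Theorem 3.2.** *Let $P,P_1,\dots,P_M$ be product measures on $\{0,1\}^V$ with all success probabilities in $[\eta,1-\eta]$, $\eta>0$. Let $B_1,\dots,B_M\subset V$ be disjoint sets with at most $a$ elements each, where $a\ge2$ is an integer. Assume that $P_i$ and $P$ have the same marginals outside $B_i$. Then every additive statistic $\Pi$ satisfies*

$$\sum_{i=1}^M h^2\bigl(P^\Pi,P_i^\Pi\bigr)\le C_\eta\,\frac a{\log a}\,H(\Pi), \tag{3.1}$$

*where $H(\Pi)$ is the entropy of $\Pi$ under $P$, and $C_\eta$ depends on $\eta$ only.*

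The inequality is sharp, and it fails for general statistics.

**Example 3.3.** Let $V$ consist of $M=a$ blocks $B_i$ of size $a$. Let all success probabilities be $p$, except that under $P_i$ they are $1-p$ on $B_i$. Put $\Pi(y)=\sum_z y_z$ and $\Pi'=\mathbf I\{\Pi>pa^2\}$. Under each measure $\Pi$ has variance $p(1-p)a^2$, and $P_i$ shifts its mean by $(1-2p)a$. By the central limit theorem, for large $a$ the left side of (3.1) is at least $ca$ for both statistics. The additive statistic $\Pi$ has entropy at most $\log(a^2+1)$, while $H(\Pi')\le\log2$.

Theorem 3.2 gives the first term in the next bound. The second comes from a counting argument of a kind familiar in sparse recovery; see Do Ba *et al.* (2010).

**Proposition 3.4.** *There is a constant $c_1>0$ with the following property. If $w$ is a power of two, $2\le w\le c_1N$, and*

$$T\log N\le c_1\max\Bigl\{\frac{N^2\log w}{w^4},\ \Bigl(\frac Nw\Bigr)^{\tau}\log\frac Nw\Bigr\}, \tag{3.2}$$

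*then $R_T\ge c_1(w/N)^\beta$.*

## 4. Estimators attaining the bounds

For a dyadic square $J$, let $f_J$ be its proportion of black pixels. Then $X_J=(Y_J-p)/(1-2p)$ is an unbiased estimate of $f_J$.

**Definition 4.1.** Let $a$ be a power of two, $2\le a\le N$. The estimator $\widehat g_a$ first examines all dyadic squares of side $a$. If an examined square $J$ satisfies

$$|J|\,\min\{X_J,\,1-X_J\}\le a, \tag{4.1}$$

it is painted with the color $\mathbf I\{X_J>1/2\}$. Otherwise it is split, and its four dyadic subsquares are examined in the same way.

This is the recursion of Götze and Zalesky. Their cutoff is of the order of $\sqrt{\log N}$ standard deviations on every level. In (4.1) it is a fixed number of pixels, which on the first level is of the order of one standard deviation. Thus many first-level squares are split needlessly, but such splits quickly become rare on the finer levels.

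**Theorem 4.2.** *For $f\in\mathcal F_{\alpha,\mu}$ we have*

$$R(f,\widehat g_a)\le C\bigl(\sqrt a/N\bigr)^\beta+Ce^{-ca},$$

*and the expected number of examined squares is at most*

$$CN^2a^{-2}+C\bigl(N/\sqrt a\bigr)^\tau\log a. \tag{4.2}$$

For small $a$ one can save windows by pooling squares, as in the coin weighing method of Erdős and Rényi (1963).

**Proposition 4.3.** *The estimator $\widehat g_a$ can be computed by an averaging procedure of cost at most*

$$C\,\frac{\log a}{\log N}\,\bigl(N^2a^{-2}+N^\tau\log a\bigr).$$

Below the critical value we use random windows, in the spirit of compressed sensing (Donoho 2006). The estimate is then found by exhaustive search.

**Proposition 4.4.** *Let $0<\varkappa<\varkappa_0$ and $T\asymp N^{2\varkappa}$. For large $N$ there is a procedure with at most $T$ windows, chosen independently of the data, whose risk on $\mathcal F_{\alpha,\mu}$ is at most $CT^{-\alpha}$.*

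## 5. Proofs.

Besides the inequalities of Pinsker and Fano we need two classical bounds.

**Lemma 5.1.** (i) (Hoeffding 1963). *If $Z$ is a sum of $n$ independent random variables with values in $[0,1]$, then $\mathbf P\{Z-\mathbf EZ\ge x\}\le\exp\{-2x^2/n\}$ for $x\ge0$, and the same holds for $\mathbf EZ-Z$.*

(ii) (Erdős 1945). *Let $\varepsilon_i$ be independent symmetric signs, and let at least $k\ge1$ of the real numbers $x_i$ satisfy $|x_i|\ge1$. Then $\sum\varepsilon_ix_i$ lies in a given open interval of length $2$ with probability at most $\binom k{\lfloor k/2\rfloor}2^{-k}\le\min\{1/2,\,k^{-1/2}\}$.*

We first prepare the proof of Theorem 3.2. Until the end of that proof, constants depend on $\eta$ only, $Y$ has distribution $P$, $p_z=\mathbf EY_z$, $\Pi=\Pi(Y)$ and $H=H(\Pi)$. We write $Y|_U$ for the restriction of $Y$ to $U\subset V$. For each level set fix a subgroup as in Definition 3.1, and let $\Lambda$ be the one belonging to the observed value of $\Pi$.

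Given $\Pi$ and $Y|_{V\setminus U}$, the vector $Y|_U$ has the marginal distribution $P_U$ conditioned on the set

$$D_U=\bigl\{y\in\{0,1\}^U:\ (y-Y|_U,\,0)\in\Lambda\bigr\}. \tag{5.1}$$

Additivity will be used in two ways.

(A) By (5.1), the set $D_U$ is also determined by $\Pi$ and $Y|_U$.

(B) Let $U_0,U_1,\dots,U_k$ be a partition of $V$. Then each level set is a disjoint union of boxes $\{Y|_{U_0}\}\times D_{U_1}\times\dots\times D_{U_k}$.

To see (B), call two points of the cube equivalent if they agree on $U_0$ and their difference on each $U_j$, extended by zero, lies in $\Lambda$. The classes are the boxes, and equivalent points lie in the same coset of $\Lambda$. Property (B) corresponds to the rectangle property of communication protocols, on which Braverman *et al.* (2016) rely. The additional logarithm comes from (A).

Attach to the points $x\in V$ independent labels $t_x$, uniform on $[0,1)$ and independent of $Y$. Write $t=(t_x)$. For a Borel set $S\subset[0,1)$ let $V(S)=\{x:t_x\in S\}$. For $z\in V$ and $U=V(S)\cup\{z\}$ define

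$$u_z(S)=\mathbf E\bigl(Y_z-p_z\bigm|t,\ \Pi,\ Y|_{V\setminus U}\bigr)=P_U(y_z=1\mid D_U)-p_z. \tag{5.2}$$

This is a function of $Y$ and $V(S)\setminus\{z\}$. Hence $\mathbf E\,u_z(S)^2$ depends on $S$ only through its measure $\varepsilon$. Denote it by $g_z(\varepsilon)$, and put $G=\sum_zg_z$. Enlarging $S$ means conditioning on less, so each $g_z$ is non-increasing.

The next lemma is a version of the area theorem of coding theory (Ashikhmin, Kramer and ten Brink 2004).

**Lemma 5.2.** *We have $\int_0^1G(\varepsilon)\,d\varepsilon\le H/2$. In particular, $G(\varepsilon)\le H/(2\varepsilon)$.*

*Proof.* Fix distinct labels and reveal the coordinates in decreasing order of their labels. Let $\mathcal I$ denote mutual information. The chain rule, the independence of the coordinates and Pinsker's inequality give

$$H=\sum_z\mathcal I\bigl(Y_z;\ \Pi,\,(Y_x)_{t_x>t_z}\bigr)\ge2\sum_z\mathbf E\bigl(u_z([0,t_z))^2\bigm|t\bigr).$$

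For fixed $S$, the variable $u_z(S)$ does not depend on $t_z$. Averaging over $t$ therefore proves the first claim. The second follows by monotonicity. $\square$

We next show that $g_z(\varepsilon)$ decreases like $1/\varepsilon$, apart from an exceptional event and a remainder. The argument resembles the proof of the inequality of Stam (1959) for Fisher information.

Let $S'\subset[0,1)$ be an interval of length $r\varepsilon\le1/2$, divided into intervals $S'_1,\dots,S'_r$ of length $\varepsilon$. By (A) and (5.2), and since $Y_z$ takes two values only, we can write

$$\bar u'=\frac1r\sum_{j=1}^ru_z(S'_j)=\varphi_z+\psi_z\,(Y_z-p_z). \tag{5.3}$$

Here $\varphi_z$ and $\psi_z$ are functions of $\Pi$, of the sets $V(S_j')$ and of $Y|_{V(S')\setminus\{z\}}$. They are well defined because (5.1) makes sense for both values of $Y_z$. Call $z$ *exceptional* if $\psi_z>1/2$.

**Lemma 5.3.** *Let $S\subset[0,1)$ be an interval of length $r\varepsilon$ disjoint from $S'$. Then*

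$$\mathbf E\,u_z(S)^2\,\mathbf I\{\psi_z\le1/2\}\le\frac{16}r\,g_z(\varepsilon)+g_z(1/2),\qquad 
\mathbf P\{\psi_z>1/2\}\le\frac5{\eta^2}\,g_z(\varepsilon).$$

*Proof.* Divide $S$ into intervals $S_1,\dots,S_r$ of length $\varepsilon$, and put $\bar u=r^{-1}\sum_ju_z(S_j)$. The $2r$ variables $u_z(S_j)$, $u_z(S'_j)$ are exchangeable. Hence the differences $u_z(S_j)-u_z(S_j')$ are orthogonal, and $\mathbf E(\bar u-\bar u')^2\le4g_z(\varepsilon)/r$.

Let $\mathcal G$ be the $\sigma$-field on which we condition in the definition of $u_z(S)$. Let $\mathcal G'\subset\mathcal G$ be generated by $t$, $\Pi$ and $Y|_{V(S')\setminus\{z\}}$. The tower property gives $\mathbf E(\bar u\mid\mathcal G)=u_z(S)$, while (5.3) gives $\mathbf E(\bar u'\mid\mathcal G)=\varphi_z+\psi_zu_z(S)$. Therefore

$$\mathbf E\bigl((1-\psi_z)\,u_z(S)-\varphi_z\bigr)^2\le4g_z(\varepsilon)/r .$$

Since $\varphi_z$ and $\psi_z$ are $\mathcal G'$-measurable, it follows that

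$$\mathbf E\,\operatorname{Var}\bigl(u_z(S)\mid\mathcal G'\bigr)\,\mathbf I\{\psi_z\le1/2\}\le16\,g_z(\varepsilon)/r .$$

The conditional mean $v=\mathbf E(u_z(S)\mid\mathcal G')=\mathbf E(Y_z-p_z\mid\mathcal G')$ equals $u_z([0,1)\setminus S')$. Thus $\mathbf Ev^2\le g_z(1/2)$, and the first inequality follows.

On the event $\psi_z>1/2$, relation (5.3) yields

$$\eta^2\le\mathbf E\bigl((Y_z-p_z)^2\mid\mathcal G'\bigr)=\operatorname{Var}(Y_z\mid\mathcal G')+v^2\le4\,\mathbf E\bigl((\bar u')^2\mid\mathcal G'\bigr)+v^2 .$$

The expectation of the right side is at most $4g_z(\varepsilon)+g_z(1/2)\le5g_z(\varepsilon)$. $\square$

*Proof of Theorem 3.2.* Put

$$\lambda=\frac\eta2,\qquad m=\lceil\sqrt a\,\rceil,\qquad \varepsilon_1=\frac\lambda{3a},\qquad \varepsilon_2=\frac\lambda{3m}.$$

*Choice of a scale.* Let $r$ run through the powers of two with $1\le r\le\sqrt a$, and put $\varepsilon=\varepsilon_1/r$. The intervals $(\varepsilon/2,\varepsilon]$ are disjoint, and there are at least $\frac12\log_2a$ of them. The integral of $G$ over each is at least $\varepsilon G(\varepsilon)/2$. By Lemma 5.2 we can fix $r$ such that $\varepsilon G(\varepsilon)\le2H/\log_2a$. Then

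$$\frac{G(\varepsilon)}r\le C\,\frac a{\log a}\,H. \tag{5.4}$$

*Allocation of intervals.* Inside $[0,\lambda)$ choose disjoint intervals as follows: one interval $S'$ of length $\varepsilon_1=r\varepsilon$, a further $a$ *short* intervals of length $\varepsilon_1$, and $m$ *long* intervals of length $\varepsilon_2$. Define exceptional points by means of $S'$.

Fix $i$, and reserve in advance a different short interval for each $z\in B_i$. Let $E$ be the event that $B_i$ has at most $m$ exceptional points. On $E$ assign to each $z\in B_i$ an interval $S_z$. A non-exceptional point receives its short interval. The exceptional points receive different long intervals, in a fixed order. Put

$$W=\mathbf I\{E\}\sum_{z\in B_i}u_z(S_z)^2 .$$

The assignment is determined by $Y$, the set $V(S')$ and the labels of its points. Given these, the other labels are independent and uniform outside $S'$. So the conditional distribution of $u_z(S)$ is the same for all long intervals $S$, and the exceptional case contributes at most $g_z(\varepsilon_2)$ to the expectation of the $z$-th term of $W$. Lemma 5.3 and Markov's inequality now give

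$$\mathbf EW\le\sum_{z\in B_i}\Bigl(\frac{16}rg_z(\varepsilon)+g_z(1/2)+g_z(\varepsilon_2)\Bigr),\qquad 
\mathbf P(E^c)\le\frac Cm\sum_{z\in B_i}g_z(\varepsilon). \tag{5.5}$$

*Two changes of measure.* Call $z\in B_i$ *active* if $t_z\ge\lambda$. Let $p_z'$ be its success probability under $P_i$, and put $d_z=(p_z'-p_z)/(1-\lambda)$. Define measures $\mathbf P^+$ and $\mathbf P^-$ as follows. The labels keep their distribution. Given the labels, the coordinates of $Y$ are independent. The success probability of an active point $z$ is $p_z+d_z$ under $\mathbf P^+$ and $p_z-\lambda d_z$ under $\mathbf P^-$. All other success probabilities are unchanged.

We have $p_z+d_z=(p'_z-\lambda p_z)/(1-\lambda)\ge\lambda$, and by symmetry $p_z+d_z\le1-\lambda$. Hence $|d_z|\le1$, and $p_z-\lambda d_z\in[\lambda,1-\lambda]$ as well. Under $\mathbf P^+$ the unconditional distribution of $Y$ is $P_i$.

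Let $\mathcal H$ be generated by $t$, $\Pi$ and $Y|_{V(S')}$. Let $L^\pm$ be the densities of $\mathbf P^\pm$ with respect to $\mathbf P$ on $\mathcal H$. Since $\Pi$ is $\mathcal H$-measurable,

$$h^2\bigl(P^\Pi,P_i^\Pi\bigr)\le\mathbf E\bigl(\sqrt{L^+}-1\bigr)^2. \tag{5.6}$$

The event $E$ and the assignment are $\mathcal H$-measurable. Fix values of $t$, $\Pi$ and $Y|_{V(S')}$ for which $E$ occurs. The sets $U_z=V(S_z)\cup\{z\}$, with $z$ active, are disjoint from each other and from $V(S')$. Each contains exactly one active point. By (B), the possible values of $Y$ form a disjoint union of boxes with factors $D_{U_z}$.

The likelihood ratio of $\mathbf P^+$ at an active point is $1+d_z(Y_z-p_z)/(p_z(1-p_z))$, and similarly for $\mathbf P^-$. Within a box the factors are independent. Averaging first over each box, we obtain on $E$

$$L^+=\mathbf E\Bigl(\prod_{z\text{ active}}(1+v_z)\Bigm|\mathcal H\Bigr),\qquad 
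L^-=\mathbf E\Bigl(\prod_{z\text{ active}}(1-\lambda v_z)\Bigm|\mathcal H\Bigr),\qquad 
v_z=\frac{d_z\,u_z(S_z)}{p_z(1-p_z)}.$$

The numbers $1+v_z$ and $1-\lambda v_z$ are averages of likelihood ratios which are at least $\lambda$. Hence Taylor's formula, in which the linear terms cancel, gives

$$\lambda\log(1+v_z)+\log(1-\lambda v_z)\ge-C\,u_z(S_z)^2 .$$

By Jensen's inequality, $\lambda\log L^++\log L^-\ge-C\,\mathbf E(W\mid\mathcal H)$ on $E$.

Now use $(\sqrt x-1)^2\le x-1-\log x$ on $E$, and $(\sqrt x-1)^2\le(x-1)+2$ on $E^c$. This yields

$$\lambda\bigl(\sqrt{L^+}-1\bigr)^2+\bigl(\sqrt{L^-}-1\bigr)^2\le\lambda(L^+-1)+(L^--1)+C\,\mathbf E(W\mid\mathcal H)+4\,\mathbf I\{E^c\}.$$

Take expectations, noting that $\mathbf EL^\pm=1$. Apply (5.5) and (5.6), and sum over the disjoint sets $B_i$. We get

$$\sum_ih^2\bigl(P^\Pi,P_i^\Pi\bigr)\le C\Bigl(\frac{G(\varepsilon)}r+\frac{G(\varepsilon)}m+G(1/2)+G(\varepsilon_2)\Bigr).$$

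Since $m\ge r$, the first two terms are bounded by (5.4). By Lemma 5.2 the last two are at most $C\sqrt a\,H$. This proves (3.1). $\square$

*Proof of Proposition 3.4.* We first find a set $A_0$ in the left half of $Q$ and a constant $c_0\le1/2$ with the following property: the union of $A_0$ with any $k\le c_0(N/w)^\tau$ dyadic squares of side $w$ belongs to $\mathcal F_{\alpha,\mu}$.

Write $\delta=w/N$. For $\alpha<1$ take $A_0=\varnothing$. Then $\omega(t)\le4k\delta\min\{t,\delta\}$, so that $|f|^\tau_{\alpha,\tau}\le Ck\delta^\tau$. For $\alpha=1$ let $A_0$ be a square of side $N/2$. Its boundary has $4N$ points, and each small square adds at most $9w$. Hence $I(A)\le8+18k\delta$. In both cases a small $c_0$ will do.

Let $K$ be the largest power of two not exceeding $c_0(N/w)^\tau$. Divide the dyadic squares of side $w$ in the right half of $Q$ into $K$ groups of $m$ squares. For small $c_1$ we have

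$$K\ge1,\qquad Km=N^2/(2w^2),\qquad m\ge(N/w)^\beta\ge16 .$$

For $\theta\in\{0,1,\dots,m\}^K$ let the image $f_\theta\in\mathcal F_{\alpha,\mu}$ consist of $A_0$ and of the $\theta_k$-th square of each group $k$. The value $\theta_k=0$ means that the group is white.

Given $\widehat f$, let $\widehat\theta_k$ be a value which fits $\widehat f$ best in $L^2$ on group $k$. Let $Z$ be the number of $k$ with $\widehat\theta_k\ne\theta_k$. By the triangle inequality,

$$\|f_\theta-\widehat f\|_2^2\ge\delta^2Z/4 .$$

Since $K\delta^2\asymp\delta^\beta$, it suffices to find a prior on $\theta$ for which $\mathbf EZ\ge K/4$.

Fix the randomization of a procedure of cost at most $T$. Let $\Pi$ be the list of observed averages and $\nu$ its length. Each average has at most $N^2+1$ possible values, given the earlier ones. By the chain rule, under any distribution of $Y$,

$$H(\Pi)\le\log(N^2+1)\,\mathbf E\nu. \tag{5.7}$$

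*The first prior.* Let the $\theta_k$ be independent, equal to $0$ with probability $1/2$ and otherwise uniform on $\{1,\dots,m\}$. Let $\theta^{k,j}$ be $\theta$ with its $k$-th coordinate replaced by $j$. Let $h^2_{k,j}$ be the value of $h^2$ for the distributions of $\Pi$ under $\theta^{k,0}$ and $\theta^{k,j}$. The total variation distance is at most $h\le1/4+h^2$. Hence

$$\mathbf P\{\widehat\theta_k\ne\theta_k\}
=\frac1{2m}\sum_{j=1}^m\mathbf E\Bigl(\mathbf P_{\theta^{k,0}}\{\widehat\theta_k\ne0\}+\mathbf P_{\theta^{k,j}}\{\widehat\theta_k\ne j\}\Bigr)
\ge\frac38-\frac1{2m}\sum_{j=1}^m\mathbf E\,h_{k,j}^2 .$$

As $h_{k,j}$ does not depend on $\theta_k$, we have $\mathbf Eh_{k,j}^2=2\,\mathbf Eh_{k,j}^2\,\mathbf I\{\theta_k=0\}$. For each fixed $\theta$ apply Theorem 3.2 with $P=\mathbf P_\theta$, $\eta=p$ and $a=w^2$, taking as blocks all squares of the white groups. Together with (5.7) this gives

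$$\mathbf EZ\ge\frac38K-\frac{Cw^2\log N}{m\log w}\,\mathbf E\nu
=K\Bigl(\frac38-\frac{2Cw^4\log N}{N^2\log w}\,\mathbf E\nu\Bigr). \tag{5.8}$$

*The second prior.* Let the $\theta_k$ be independent and uniform on $\{1,\dots,m\}$. Then $\sum_k\mathcal I(\theta_k;\Pi)\le H(\Pi)$. Fano's inequality and (5.7) give

$$\mathbf EZ\ge K-\frac{K\log2+H(\Pi)}{\log m}\ge K\Bigl(\frac34-\frac{C\log N}{(N/w)^\tau\log(N/w)}\,\mathbf E\nu\Bigr). \tag{5.9}$$

Both bounds are linear in $\mathbf E\nu$. After averaging over the randomization they hold with $T$ in place of $\mathbf E\nu$. If $c_1$ is small, (3.2) makes one of them at least $K/4$. $\square$

For the upper bounds, let $n_D$ be the number of pixels of the less frequent true color in $D\subset\mathbf Q$. The other color is the *majority color*; ties are resolved arbitrarily.

**Lemma 5.4.** *Let $f\in\mathcal F_{\alpha,\mu}$.*

(i) *The dyadic squares $J$ of side $b$ satisfy $\sum_Jn_J\le CN^\tau b^\beta$. At most $C(N/b)^\tau$ pairs of them share a side and have different majority colors.*

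(ii) *For $1\le a\le N^2$, every family of disjoint dyadic squares $J$, of arbitrary sizes, satisfies $\sum_J\min\{n_J,a\}\le CN^\tau a^{\beta/2}$.*

*Proof.* For a shift by $h\in\mathbb Z^2$ pixels, the number of pairs $x,x+h\in\mathbf Q$ of different colors is at most $CN^\tau|h|^\beta$. For $\alpha<1$ this holds because the monotonicity of $\omega$ gives $\omega(t)\le Ct^\beta$. For $\alpha=1$, a unit shift gives at most $|\eth A|\le\mu N$ such pairs, and the general case follows by the triangle inequality.

Every set $D$ satisfies $n_D\le|D|^{-1}\sum_{x,y\in D}|f_x-f_y|$. Let $D$ run through the dyadic squares of side $b$ and the unions of two such squares sharing a side. Each pixel lies in at most five of these sets, and only shifts with $|h|\le3b$ occur. Hence $\sum_Dn_D\le CN^\tau b^\beta$. A union of two squares with different majority colors has $n_D\ge b^2/2$. This proves (i).

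For (ii) choose a power of two $b$ with $a/4<b^2\le a$, and call the dyadic squares of side $b$ cells. Suppose that $J$ lies in one cell, or consists of cells with a common majority color. Then $n_J$ is at most the number of pixels of $J$ which disagree with the majority color of their cell. By (i), such squares contribute at most $CN^\tau b^\beta$. Every other $J$ contains two adjacent cells with different majority colors. These squares contribute at most $Ca(N/b)^\tau\le CN^\tau a^{\beta/2}$. $\square$

*Proof of Theorem 4.2.* Put $\zeta_J=|J|\,|X_J-f_J|$. For a square of side $w$, Lemma 5.1 gives

$$\mathbf P\{\zeta_J\ge x\}\le2\exp\{-cx^2/w^2\},\qquad \mathbf E\,\zeta_J\le Cw .$$

The left side of (4.1) differs from $n_J$ by at most $\zeta_J$. A square with $|J|\le2a$ is never split. So only sides $w$ with $\sqrt{a/2}<w\le a$ occur, and the sums below run over these powers of two.

A painted square satisfies $n_J\le a+\zeta_J$, and hence $n_J\le\min\{n_J,a\}(1+\zeta_J/a)$. It contains at most $3n_J$ wrong pixels, unless $n_J<|J|/4$ and it receives its less frequent color. In that case $\zeta_J\ge|J|/4$. Therefore

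$$N^2R(f,\widehat g_a)\le3\,\mathbf E\sum_{J\text{ painted}}\min\{n_J,a\}
+C\sum_w\frac wa\sum_{J\text{ of side }w}\min\{n_J,a\}+2N^2\sum_we^{-cw^2}.$$

The painted squares are disjoint. By Lemma 5.4(ii) the first two terms are at most $CN^\tau a^{\beta/2}$. The last is at most $CN^2e^{-ca}$. This proves the risk bound.

A square is split only if $n_J>a/2$ or $\zeta_J>a/2$. By Lemma 5.4(ii), each level has at most $C(N/\sqrt a)^\tau$ squares of the first kind. The expected number of squares of the second kind is at most

$$2\sum_w(N/w)^2\exp\{-ca^2/w^2\}\le CN^2a^{-2}.$$

There are $N^2a^{-2}$ initial squares, and each split adds four. This gives (4.2). $\square$

*Proof of Proposition 4.3.* Put $q=a^2$ and $n=\lceil CN\log a/\log N\rceil$. We claim that there are $n$ subsets of $\{1,\dots,N\}$ whose sums determine every vector in $\{0,\dots,q\}^N$.

Choose the subsets independently and uniformly. By Lemma 5.1(ii), an integer vector with $k\ge1$ non-zero entries has all $n$ sums equal to zero with probability at most $\min\{1/2,k^{-1/2}\}^n$. Distinguish the cases $k\le\sqrt N$ and $k>\sqrt N$. The expected number of such non-zero vectors in $\{-q,\dots,q\}^N$ is at most

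$$(3qN)^{\sqrt N}\,2^{-n}+(3q)^N\,N^{-n/4}.$$

For large $C$ this is less than one, which proves the claim.

The squares examined on a given level are disjoint, and they are known once the previous level is finished. Arrange them in batches of $N$, the last one possibly incomplete. By the claim, the sums of $Y$ over the squares of a batch are determined by the averages over at most $n$ unions of them. There are at most $C\log a$ levels. By (4.2) and $\tau\ge1$, the expected number of batches is at most $CN^{-1}(N^2a^{-2}+N^\tau\log a)$. $\square$

*Proof of Proposition 4.4.* Choose a power of two $w$ such that $K=(N/w)^\tau$ satisfies $c_2T/4\le K\le c_2T$. The small constant $c_2$ will be fixed below. Call the $M=(N/w)^2$ dyadic squares of side $w$ cells, and note that $K/M=(w/N)^\beta=K^{-\alpha}$.

Let $b\asymp N^{\alpha\varkappa_0}$ be a power of two. Since $\alpha\varkappa_0=\beta/(2+\beta)$, we have

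$$b^{-2}+(b/N)^\beta\le CN^{-2\alpha\varkappa_0}.$$

Put $\gamma=N^{-\sigma}$, where $\sigma=\frac13\min\{\alpha(\varkappa_0-\varkappa),\varkappa\}$. For large $N$ we have $b\le w$ and $\gamma\sqrt K\ge1$.

In each cell $i$ choose a dyadic square $J_i$ of side $b$, independently and uniformly. Put $X_i=X_{J_i}$. Let $\theta_i$ and $\theta_i^0$ be the majority colors of $J_i$ and of the cell. The probability that $\theta_i\ne\theta_i^0$ is at most twice the proportion of the less frequent color in the cell. By Lemma 5.4(i), for large $N$,

$$\mathbf E\sum_i|\theta_i-\theta_i^0|\le CK,\qquad 
\mathbf E\sum_i(X_i-\theta_i)^2\le CM\bigl(b^{-2}+(b/N)^\beta\bigr)\le\gamma^4K .$$

Both sums have independent, bounded, non-negative terms, so their variances are at most constant multiples of their means. By Chebyshev's inequality, with probability at least $1-C/K$,

$$\sum_i|\theta_i-\theta_i^0|\le CK,\qquad \sum_i(X_i-\theta_i)^2\le\gamma^2K. \tag{5.10}$$

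In this case Lemma 5.4(i) shows that $\theta$ belongs to the set $\Theta$ of colorings of the cells with at most $C_1K$ unequal adjacent pairs. A coloring is determined by these pairs and the color of one cell. Hence $|\Theta|\le N^{C_2K}$. The constants $C_1$ and $C_2$ do not depend on $c_2$.

Let $n=\lfloor T\rfloor-1$, and let $\varepsilon^1,\dots,\varepsilon^n$ be independent uniform vectors in $\{-1,1\}^M$. Use the window $\bigcup_iJ_i$ and, when they are non-empty, the windows $\bigcup\{J_i:\varepsilon_i^j=1\}$. Their averages determine all inner products $\langle\varepsilon^j,X\rangle$. Call $\theta'\in\Theta$ *admissible* if

$$|\langle\varepsilon^j,X-\theta'\rangle|\le2\gamma\sqrt K \tag{5.11}$$

for at least $n/2$ indices $j$. The estimate is any admissible coloring, or the white image if there is none.

Condition on $X$ and $\theta$ satisfying (5.10). For $\theta'=\theta$, inequality (5.11) has probability at least $3/4$ by Chebyshev's inequality. By Lemma 5.1(i), $\theta$ is admissible with probability at least $1-e^{-n/8}$.

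Suppose that $\theta'$ differs from $\theta$ in at least $2K$ cells. Then $|X_i-\theta_i'|\ge1/2$ for at least $2K-4\gamma^2K\ge K$ indices. The interval in (5.11) is covered by at most $5\gamma\sqrt K$ open unit intervals. By Lemma 5.1(ii), (5.11) has probability at most $5\gamma$. So the probability that some such $\theta'$ is admissible is at most

$$N^{C_2K}\,2^n\,(5\gamma)^{n/2}.$$

For small $c_2$ and large $N$ this is less than $1/N$.

Finally, by Lemma 5.4(i) the coloring $\theta^0$ differs from $f$ on a proportion at most $C(w/N)^\beta=CK/M$ of the pixels. Thus the risk is at most

$$CK/M+C/K+e^{-n/8}+1/N\le CT^{-\alpha},$$

where we used $\alpha\le1$ and $2\alpha\varkappa<1$. $\square$

*Proof of Theorem 2.2.* For the lower bounds use Proposition 3.4. Let $w$ be the largest power of two with $w^2\le cN^{1-\varkappa}$. Then $\log w\asymp\log N$. For small $c$ the first term in (3.2) is large enough, and

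$$R_T\ge cN^{-\beta(1+\varkappa)/2}.$$

If $\varkappa\le\varkappa_0$, take instead the largest power of two $w$ with $(N/w)^\tau\ge CT$. Since $2\varkappa_0<\tau$, we have $2\le w\le c_1N$ for large $N$. Moreover $\log(N/w)\ge\varkappa\log N$. For large $C$ the second term in (3.2) is large enough, and $R_T\ge cT^{-\alpha}$.

For $\varkappa<\varkappa_0$ the upper bound is Proposition 4.4. For $\varkappa>\varkappa_0$ apply Theorem 4.2 with the smallest power of two $a\ge CN^{1-\varkappa}$. For large $C$ the first term in (4.2) is at most $T/2$. The second is $o(T)$, because $\tau(1+\varkappa)/2<2\varkappa$ is equivalent to $\varkappa>\varkappa_0$. The risk is at most $CN^{-\beta(1+\varkappa)/2}$.

For $\varkappa=\varkappa_0$ take the smallest power of two $a\ge CN^{1-\varkappa}(\log N)^{2/\tau}$. For large $C$ the cost (4.2) is at most $T$, and the risk bound acquires the factor $(\log N)^{\beta/\tau}=(\log N)^\alpha$. $\square$

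*Proof of Theorem 2.4.* Choose a power of two $a\asymp\log N$ so large that $e^{-ca}\le1/N$ in Theorem 4.2. Then the risk of $\widehat g_a$ is at most $C\rho_N$. Since $\tau<2$, Proposition 4.3 bounds the cost by $CT_N$.

Conversely, let $T=o(T_N)$ and fix $L\ge1$. Choose a power of two $w$ with $L\log N\le w^2<4L\log N$. For large $N$ the first term in the maximum in (3.2) is at least $T_N\log N/(32L^2)$, so (3.2) holds. Proposition 3.4 gives $R_T\ge c_1L^{\beta/2}\rho_N$. As $L$ is arbitrary, $R_T/\rho_N\to\infty$. $\square$
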